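# The Critical Rényi Order for PAC-learning Probabilistic Deterministic Finite State Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Clark and Thollard proved that distinguishable Probabilistic Deterministic Finite State Automata (PDFAs) are PAC-learnable in Kullback-Leibler divergence, given a bound $L$ on the expected length of strings from every state. We determine how far this error function can be strengthened within the Rényi family. Over $k\ge2$ letters, $n$-state targets are learnable in polynomial time at every order $\alpha$ with $1-1/\alpha\le\log_k(1+1/L)$. Now fix $k$, $L$, the accuracy, the confidence and any larger order, and let the distinguishability be a small constant times $n^{-2}$. Then the sample complexity is $N^{1-1/\alpha-\log_k(1+1/L)+o(1)}$, where $N=n^{(k-1)n}$. Moreover, whatever its sample size, a learner that outputs PDFAs needs $N^{1-o(1)}$ states just to make the error finite, although $O(kn^2)$ states suffice at the critical order itself.

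**Keywords:** Grammatical inference, PAC-learnability, finite state automata, Rényi divergence, lower bounds.

## 1. Introduction

A probabilistic model of strings is often asked about rare events. A small Kullback-Leibler divergence (KLD) gives little protection here, since an event of true probability $p$ may receive a probability exponentially small in $1/p$. The Rényi divergences $D_\alpha$ of order $\alpha>1$ rule this out. If $D_\alpha(P\|H)\le\varepsilon$, then by Hölder's inequality every event $E$ satisfies
$$P(E)\le\big(e^{\varepsilon}H(E)\big)^{1-1/\alpha}.$$
Order 2 is equivalent to the $\chi^2$ divergence, which governs importance sampling. Order $\infty$ bounds the likelihood ratio on every string.

Clark and Thollard (2004) showed that PDFAs can be learned in KLD, the limiting case $\alpha=1$. Their bounds are polynomial in the number of states $n$, the alphabet size $k$, the inverse distinguishability $1/\mu$, and a bound $L$ on the expected length of the strings generated from any state. They chose the KLD because it dominates the other usual error functions. We ask how much more their assumptions can deliver.

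The answer is a sharp threshold determined by their parameter $L$. Write
$$a=1-\frac1\alpha,\qquad \rho=\frac{L}{L+1},\qquad \lambda=\log_k\frac1\rho,\qquad N=n^{(k-1)n}.$$
The *critical order* $\alpha^*$ is $1/(1-\lambda)$ if $\lambda<1$, and $\infty$ otherwise. Thus $\alpha\le\alpha^*$ exactly when $a\le\lambda$. Polynomial learning is possible up to and including $\alpha^*$, and at no larger order. For example, it is possible in $\chi^2$ divergence if and only if $L\le1/(\sqrt k-1)$. For large $L$ we have $\alpha^*-1\sim1/(L\ln k)$, so no fixed order above the KLD works for all $L$.

### 1.1 Learning Paradigm

A learner knows the parameters of the class and receives a fixed positive number of independent strings from the target. It may be randomised. Unless we say otherwise, it may return any distribution over strings.

**Definition 1 (Rényi-PAC)** *A learner* learns a class at order $\alpha$ *with accuracy $\varepsilon$ and confidence $\delta$ if, for every target $P$ in the class, its hypothesis $H$ satisfies $D_\alpha(P\|H)\le\varepsilon$ with probability at least $1-\delta$. The* sample complexity *is the least sample size of such a learner.*

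We assume throughout that $k\ge2$, $L>0$, $0<\varepsilon\le1$ and $0<\delta\le1/2$. Running time counts arithmetic operations and may depend on the total length of the sample.

### 1.2 Negative Results

Kearns et al. (1994) showed that learning PDFAs without a distinguishability assumption is as hard as learning noisy parities. Balle et al. (2013) proved a lower bound in terms of $1/\mu$ for algorithms that use a form of statistical query. Both results restrict the learner's computation or its access to the data. The closest precedent for our bounds is Appendix A of Clark and Thollard (2004), which hides a cycle behind a transition too rare to be sampled. That example works by letting $L$ grow without bound.

We borrow the rare transition, but keep $L$ constant and $\mu$ of order $n^{-2}$, so our targets are easy to learn in KLD. For fixed $k$, $L$ and $\alpha>\alpha^*$ we prove two unconditional bounds. First, every learner needs $N^{a-\lambda-o(1)}$ strings. Secondly, a learner that outputs PDFAs needs $N^{1-o(1)}$ states, however many strings it draws. The second exponent does not shrink as $\alpha$ approaches $\alpha^*$. Just past the threshold, the hypothesis must have roughly one state for every $n$-state transition graph.

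### 1.3 Positive Results

State merging was analysed for acyclic automata by Ron et al. (1998), and for general PDFAs by Clark and Thollard (2004). Palmer and Goldberg (2007) removed the dependence on $L$ by weakening the error function to the variation distance. Later work includes streaming algorithms (Baumgartner and Verwer, 2026). Stronger divergences have been studied for the transition matrices of Markov chains (Hao et al., 2018) and in universal coding (Shtarkov, 1987; Yagli et al., 2018; Bondaschi and Gastpar, 2022). We know of no earlier bounds at orders above one for the class considered here.

We keep the state-merging phase and change what follows it. Transition probabilities are deliberately overestimated and then renormalised globally, and the single ground node of Clark and Thollard is replaced by a *ground automaton*. This gives a polynomial algorithm at order $\alpha^*$, which implies polynomial learnability in KLD. For fixed $k$, $L$ and $\alpha>\alpha^*$, another ground automaton matches the exponent of our sample lower bound.

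Section 2 fixes notation and Section 3 gives the algorithm. The theorems are stated in Section 4. The upper bounds are proved in Sections 4 and 5, and the lower bounds in Sections 6 and 7.

## 2. Preliminaries

### 2.1 Languages

The alphabet is $\Sigma=\{0,\dots,k-1\}$. For $\alpha\in(1,\infty]$ and non-negative functions $P,U$ on $\Sigma^*$, define
$$\Delta(P,U)=\|P/U^{a}\|_\alpha ,$$
where $\|\cdot\|_\alpha$ is the $\ell^\alpha$ norm, $0/0=0$, and $c/0=\infty$ for $c>0$. For distributions, the Rényi divergence is
$$D_\alpha(P\|U)=a^{-1}\ln\Delta(P,U).$$
When $\alpha$ is finite this equals $(\alpha-1)^{-1}\ln\sum_xP(x)^\alpha U(x)^{1-\alpha}$. It is non-decreasing in $\alpha$ and at least the KLD (van Erven and Harremoës, 2014). The function $\Delta(P,U)$ is convex and non-increasing in $U$, and $\Delta(P,cU)=c^{-a}\Delta(P,U)$.

### 2.2 PDFA

We use the notation of Clark and Thollard. A PDFA $A$ has an initial state $q_0$, a partial transition function $\tau$, and at each state $q$ a distribution $\gamma(q,\cdot)$ on $\Sigma\cup\{\zeta\}$. The symbol $\zeta$ ends the string. The functions $\tau$ and $\gamma$ extend to strings, so $\gamma(q,x)$ is the probability that the output from $q$ begins with $x$. The suffix distribution of $q$ is $P_q(x)=\gamma(q,x\zeta)$, and $P^A=P_{q_0}$.

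**Definition 2 (Target class)** *$\mathcal C(n,L,\mu)$ consists of the PDFAs with at most $n$ states in which every $P_q$ has expected length at most $L$, and $\|P_q-P_{q'}\|_\infty\ge\mu$ for all distinct states $q,q'$.*

This class is closed under changing the initial state.

**Definition 3 (Radius)** *$M(n,L,\mu)=\inf_U\sup_{A\in\mathcal C(n,L,\mu)}\Delta(P^A,U)$, where $U$ ranges over distributions on $\Sigma^*$.*

The quantity $a^{-1}\ln M(n,L,\mu)$ is the minimax Rényi redundancy of the class.

A *source* $F$ is defined like a PDFA, but has no final symbol and never stops. We write $F(x)$ for the probability that its output begins with $x$.

## 3. Algorithm

Besides the parameters of the problem, the algorithm is given a distribution $U$ and a number $M\ge1$ such that
$$\Delta(P^A,U)\le M\quad\text{for all }A\in\mathcal C(n,L,\mu).\tag{1}$$
When $U$ is given by a PDFA we call it the ground automaton. Set
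$$\eta=\frac{\varepsilon}{30n(L+1)^3},\qquad
m_0=\left\lceil\max\Big(\frac{32}{\mu^2},\frac3{\eta^2}\Big)\ln\frac{10n^2k^2}{\delta}\right\rceil,\qquad
m_1=\left\lceil\frac{14nk(L+1)Mm_0}{a\varepsilon}\right\rceil .$$

**Growing the Graph** We maintain a rooted graph with letters on its edges and a multiset of strings at each node. At the start there is only the root, which holds a sample of $m_0$ strings.

In each round we draw $m_1$ fresh strings and trace each from the root for as long as the edges allow. Let $c(v)$ count the strings that reach $v$. For $\sigma\in\Sigma\cup\{\zeta\}$, let $c(v,\sigma)$ count those that emit $\sigma$ on their *first* visit to $v$. A pair $(v,\sigma)$ with $\sigma\in\Sigma$ is *missing* if no edge labelled $\sigma$ leaves $v$.

If some missing pair has $c(v,\sigma)\ge2m_0$, we choose one and collect the suffixes that follow these occurrences of $\sigma$. If their empirical distribution is within $\mu/2$ in $\ell^\infty$ of the one stored at some node, we add an edge labelled $\sigma$ from $v$ to that node. Otherwise the edge goes to a new node, which stores the suffixes. We stop at the first round in which no missing pair qualifies.

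**Estimating Weights** Using the counts of the last round, put
$$w(v,\sigma)=\frac{1+\eta}{1-\eta}\cdot\frac{\max(c(v,\sigma),m_0)}{c(v)}\qquad(\sigma\in\Sigma\cup\{\zeta\}).$$
If $s$ labels a path from the root to $v$, let $w(s)$ be the product of the weights along it. Define a function $V$ on $\Sigma^*$ by
$$V(s)=w(s)\,w(v,\zeta),\qquad V(s\sigma x)=w(s)\,w(v,\sigma)\,M\,U(x)\quad\text{if }(v,\sigma)\text{ is missing}.$$

**Normalising** The hypothesis is $H=V/Z$, where $Z=\sum_xV(x)$. We represent it by weight pushing (Mohri, 1997). Writing $v\sigma$ for the endpoint of an edge, solve the linear system
$$z(v)=w(v,\zeta)+\sum_{\sigma:\,(v,\sigma)\text{ an edge}}w(v,\sigma)z(v\sigma)+\sum_{\sigma:\,(v,\sigma)\text{ missing}}Mw(v,\sigma).\tag{2}$$
The probability of each symbol at $v$ is its term in Equation 2 divided by $z(v)$. Missing pairs lead to the initial state of $U$.

The algorithm gives up and returns $U$ if it would create more than $n$ nodes, if some $c(v)$ in the last round is zero, or if the solution of Equation 2 is not unique and positive.

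## 4. Analysis of the Algorithm

Our main result describes what the algorithm achieves and what no learner can achieve.

**Theorem 4** *Let $\alpha\in(1,\infty]$.*

*(i) If $\alpha\le\alpha^*$, then $\mathcal C(n,L,\mu)$ is learnable at order $\alpha$ from a sample of size polynomial in $n,k,L,1/\mu,1/\varepsilon$ and $\ln(1/\delta)$. The time is polynomial in these quantities and the total length of the sample. The hypothesis is a PDFA with at most $n+2kn^2$ states.*

*For the remaining parts, fix $k,L,\varepsilon,\delta$ and $\alpha>\alpha^*$, and let $n\to\infty$ with $N^{-o(1)}\le\mu\le\rho/n^2$.*

*(ii) The sample complexity of $\mathcal C(n,L,\mu)$ is $N^{a-\lambda+o(1)}$. The upper bound is attained by a learner that outputs PDFAs with at most $N^{a/\lambda+o(1)}$ states.*

*(iii) Suppose that a learner, of any sample size, outputs PDFAs with at most $S$ states, and achieves finite $D_\alpha$ with probability at least $1/2$ on every target in $\mathcal C(n,L,\mu)$. Then $S\ge N^{1-o(1)}$.*

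We also obtain a characterisation in which no parameter needs to be fixed.

**Theorem 5** *If $n\ge4$ and $\mu\le\rho/(4n)$, the sample complexity $m$ of $\mathcal C(n,L,\mu)$ at order $\alpha$ satisfies*
$$\frac{\rho}{32en}\,M(n-1,L,\mu)\le m\le \mathrm{poly}\Big(n,k,L,\frac1\mu,\frac1\varepsilon,\frac1a,\ln\frac1\delta\Big)\,M(n,L,\mu).$$

The argument has four steps.

- Under Equation 1, the algorithm succeeds with a sample linear in $M$.
- We build one ground automaton for $\alpha\le\alpha^*$ and another for $\alpha>\alpha^*$.
- Any learner must prepare for an automaton that it has never seen. This bounds its sample size below in terms of the radius, which we estimate.
- In a suitable family of $N^{1-o(1)}$ automata, each state of a hypothesis can account for only a few members.

| Symbol | Meaning |
|---|---|
| $a$ | $1-1/\alpha$ |
| $\rho=k^{-\lambda}$ | $L/(L+1)$, the decay rate of string lengths |
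| $N$ | $n^{(k-1)n}$, roughly the number of transition graphs |
| $U$, $M$ | Ground distribution and its bound in Equation 1 |
| $m_0$, $m_1$ | Count threshold and sample size per round |
| $\theta$ | $m_0/m_1$ |
| $\eta$ | Relative accuracy of the counts |

Table 1: Notation

### 4.1 Weights of States

We need two consequences of the length bound.

**Lemma 6** *For every $A\in\mathcal C(n,L,\mu)$ there are weights $\tilde\gamma(q,\sigma)\ge0$ with $\sum_{\sigma\in\Sigma}\tilde\gamma(q,\sigma)\le1$, whose products along paths satisfy*
$$\gamma(q,x)\le(L+1)\rho^{|x|}\tilde\gamma(q,x).$$

**Proof** Let $\ell(q)=\sum_x\gamma(q,x)$. This is one more than the expected length from $q$, so $1\le\ell(q)\le L+1$. Hence
$$\sum_{\sigma\in\Sigma}\gamma(q,\sigma)\ell(\tau(q,\sigma))=\ell(q)-1\le\rho\,\ell(q).$$
Take $\tilde\gamma(q,\sigma)=\gamma(q,\sigma)\ell(\tau(q,\sigma))/(\rho\,\ell(q))$, and zero on undefined transitions. The factors $\ell$ telescope along a path. ■

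For a subgraph $G$ of the target, let $\Pi(v)$ be the set of strings that label paths in $G$ from $q_0$ to $v$. Put $W(v)=\sum_{s\in\Pi(v)}\gamma(q_0,s)$. Inflating the transition probabilities slightly changes $W(v)$ by a small *factor*, however rare $v$ is.

**Lemma 7** *If $0\le y\le1/(2(L+1))$, then*
$$\sum_{s\in\Pi(v)}(1+y)^{|s|}\gamma(q_0,s)\le e^{2yn(L+1)^3}\,W(v).$$

**Proof** We use loop erasure (see Lawler and Limic, 2010). Cut a path at its last visit to $p_0=q_0$, then at its last visit to the next state $p_1$, and so on. This is a bijection onto the following data: a simple path $p_0,\dots,p_j=v$, and for each $i$ a possibly empty closed path at $p_i$ that avoids $p_0,\dots,p_{i-1}$. For a fixed simple path, the sum therefore factorises into at most $n$ transitions and at most $n$ sums over closed paths.

Each sum over closed paths is at least 1. By Lemma 6, inflation increases it by at most
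$$(L+1)\sum_{t\ge0}\big((1+y)^t-1\big)\rho^t=(L+1)^2\Big(\frac1{1-yL}-1\Big)\le2yL(L+1)^2 .$$
The total factor is thus at most $\big((1+y)(1+2yL(L+1)^2)\big)^n\le e^{2yn(L+1)^3}$. ■

### 4.2 Probably Correct

Call the graph *good* if its nodes can be identified with distinct target states so that the root is $q_0$, every edge is a target transition, and the empirical distribution at each node $v$ is at distance less than $\mu/4$ from $P_v$.

Given a good graph, let $p(v)$ be the probability that a string reaches $v$ within it. The counts $c(v)$ and $c(v,\sigma)$ are binomial, with means $m_1p(v)$ and $m_1p(v)\gamma(v,\sigma)$. Conditionally on their number, the suffixes at a missing pair are independent draws from $P_{\tau(v,\sigma)}$.

Call a round *good* if both of the following hold.

- Every count $c$, with mean $\bar c$, satisfies $|c-\bar c|\le\eta\max(\bar c,m_0)$.
- At every missing pair with at least $m_0$ suffixes, the empirical distribution is at distance less than $\mu/4$ from the true one.

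By Bernstein's inequality, a count fails with probability at most $2e^{-\eta^2m_0/3}$. For the suffixes, enumerate $\Sigma^*$ and use the Dvoretzky-Kiefer-Wolfowitz inequality (Massart, 1990): the empirical distribution function of $j$ draws has uniform error at least $y$ with probability at most $2e^{-2jy^2}$. A point mass is a difference of two values of that function. Taking $y=\mu/8$ bounds the failure probability by $2e^{-m_0\mu^2/32}$, and the same bound applies to the root's sample.

In a good round, two multisets from the same state are at distance less than $\mu/2$, and two from different states are at distance more than $\mu/2$. So the graph stays good. There are at most $nk+1$ rounds, each with at most $3nk$ conditions. Including the root, this makes at most $5n^2k^2$ conditions, and all hold with probability at least $1-\delta$. We assume from now on that they do.

### 4.3 Close Transition Probabilities

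**Lemma 8** *In the final graph, $p(v)\gamma(v,\sigma)\ge\theta$ on every edge, and $p(v)\gamma(v,\sigma)\le3\theta$ on every missing pair. For every node $v$ and every $\sigma\in\Sigma\cup\{\zeta\}$,*
$$1\le\frac{w(v,\sigma)}{\max\big(\gamma(v,\sigma),\,\theta/p(v)\big)}\le1+5\eta .$$

**Proof** A count of at least $2m_0$ has mean at least $m_0$, and $p(v)$ cannot decrease as the graph grows. This gives the first claim. A count below $2m_0$ has mean at most $3m_0$, which gives the second.

Every node other than the root is entered by an edge, so $p(v)\ge\theta$ for all $v$. Hence $c(v)$ is within a factor $1\pm\eta$ of its mean. Likewise $\max(c(v,\sigma),m_0)$ is within a factor $1\pm\eta$ of $\max(\bar c(v,\sigma),m_0)$. The ratio therefore lies between 1 and $(1+\eta)^2/(1-\eta)^2\le1+5\eta$. ■

### 4.4 Proof that the Divergence is Small

**Lemma 9** *Under Equation 1, the algorithm draws at most $(nk+2)m_1$ strings, and $D_\alpha(P^A\|H)\le\varepsilon$ with probability at least $1-\delta$.*

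**Proof** Define $W$ with respect to the final graph. Splitting paths at their first visit to $v$ gives $W(v)\le(L+1)p(v)$. The probability of leaving the graph is therefore
$$P_{exit}=\sum_{(v,\sigma)\text{ missing}}W(v)\gamma(v,\sigma)\le3nk(L+1)\theta .$$
On edges we have $w\le(1+5\eta)\gamma$. Apply Lemma 7 with $y=5\eta$, then Lemma 8 and the bound $\sum_vW(v)\gamma(v,\zeta)\le1$:
$$\begin{aligned}
Z&\le e^{10\eta n(L+1)^3}\sum_vW(v)\Big(w(v,\zeta)+M\sum_{\sigma:\,(v,\sigma)\text{ missing}}w(v,\sigma)\Big)\\
&\le e^{10\eta n(L+1)^3}(1+5\eta)\big(1+n(L+1)\theta+3nk(L+1)M\theta\big).
\end{aligned}$$
Thus $\ln Z\le\varepsilon/2+4nk(L+1)M\theta$.

All weights are positive and all nodes are reachable. Since $Z$ is finite, so is the total weight of the paths between any two nodes. Equation 2 therefore has a unique solution, which is positive and equals $Z$ at the root. The factors $z$ telescope, so the output is indeed $V/Z$.

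Write $P=P^A$. If $x$ stays in the graph, then $V(x)\ge P(x)$ by Lemma 8. If a prefix $s$ of positive probability leaves the graph with its last letter and reaches the state $q$, then
$$P(sx)=\gamma(q_0,s)P_q(x),\qquad V(sx)\ge\gamma(q_0,s)\,M\,U(x).$$
For $\alpha=\infty$, Equation 1 now gives $V\ge P$ everywhere, so $D_\infty(P\|H)\le\ln Z$. For finite $\alpha$, the strings beginning with $s$ contribute at most
$$\gamma(q_0,s)M^{1-\alpha}\Delta(P_q,U)^\alpha\le M\gamma(q_0,s)$$
to $\sum P^\alpha V^{1-\alpha}$. The whole sum is then at most $1+MP_{exit}$. Since $\alpha-1\ge a$, in both cases
$$D_\alpha(P\|H)\le\ln Z+\frac{MP_{exit}}a\le\frac\varepsilon2+\frac{7nk(L+1)M\theta}{a}\le\varepsilon.\qquad■$$

Choosing $U$ so that Equation 1 holds with $M=2M(n,L,\mu)$ proves the upper bound in Theorem 5. The algorithm only traces strings, compares multisets and solves one linear system. Its running time is therefore polynomial in $n$, $k$, the size and total length of the sample, and the size of the ground automaton.

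## 5. Ground Automata

Given a source $F$ and $\xi\in(0,1)$, the distribution $U(x)=\xi(1-\xi)^{|x|}F(x)$ is generated by a PDFA with the same states.

**Lemma 10** *Suppose that $\tilde\gamma(q,x)\le b_{|x|}F(x)$ for every target, state $q$ and string $x$. Then every target satisfies*
$$\Delta(P^A,U)\le\frac{L+1}{\xi}\sum_{t\ge0}\rho^t\Big(\frac{b_t}{(1-\xi)^t}\Big)^a .$$

**Proof** On $\Sigma^t$ we have $\tilde\gamma/F^a\le\tilde\gamma^{1/\alpha}b_t^a$, and $\tilde\gamma(q_0,\cdot)$ sums to at most 1. So $\tilde\gamma/F^a$ has $\ell^\alpha$ norm at most $b_t^a$ on $\Sigma^t$. Now use Lemma 6 and the triangle inequality over $t$. ■

### 5.1 At the Critical Order

A single ground node fails when $a=\lambda$. It gives some letter probability below $1/k$, and so has infinite divergence from a state that repeats this letter with probability $\rho$. We must do slightly better than uniform guessing on nearly deterministic targets. Small bets on periodicity are enough.

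**Lemma 11** *If $a\le\lambda$, there is an explicit PDFA $U$ with at most $2kn^2$ states that satisfies Equation 1 with $M=20200(L+1)n^4/a$.*

**Proof** Let $\beta=1/(12n)$. The source $F$ holds a guess $j\in\{1,\dots,n\}$, initially 1, and works in phases of $j+1$ letters. The first $j$ letters of a phase are uniform. The last equals the first with probability $(1+\beta)/k$, and is otherwise uniform over the other letters.

The phase *succeeds* if its first and last letters agree. After a success $j$ is kept, and after a failure it advances cyclically. The source stores $j$, its position in the phase and the first letter, so it has at most $2kn^2$ states.

Consider a path of a target, labelled $x$, with $|x|=t$ and $\tilde\gamma(q,x)>0$. Call a step *unlikely* if its weight $\tilde\gamma$ is at most $1/2$. If there are $J$ unlikely steps, then $\tilde\gamma(q,x)\le2^{-J}$. These steps separate $J+1$ possibly empty stretches. Each state has at most one transition that is not unlikely. So after its first $n$ letters, a stretch is periodic with period at most $n$.

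At most $J$ phases contain an unlikely step. Of the phases inside one stretch, at most $n$ begin among its first $n$ letters. At most $n-1$ of the others fail, since once the guess equals the period it succeeds for the rest of the stretch. Hence at most $2n(J+1)$ phases fail, out of at least $t/(2n)-1$ completed phases.

A success multiplies $k^tF(x)$ by $1+\beta$, and a failure multiplies it by at least $1-\beta$. Since $\ln(1+\beta)\ge\beta/2$ and $\ln\frac{1+\beta}{1-\beta}\le3\beta$,
$$\ln\big(k^tF(x)\big)\ge\frac{t}{48n^2}-\frac1{24n}-\frac{J+1}2 .$$
We may therefore take $b_t=2k^te^{-t/(48n^2)}$. Put $\xi=1/(100n^2)$, so that $b_t/(1-\xi)^t\le2k^te^{-\xi t}$. As $\rho k^a\le1$, Lemma 10 gives
$$\Delta(P^A,U)\le\frac{2(L+1)}{\xi}\sum_{t\ge0}e^{-a\xi t}\le\frac{2(L+1)}\xi\Big(1+\frac1{a\xi}\Big)\le M.\qquad■$$

To prove Theorem 4(i), run the algorithm at order $\alpha^*$ with this ground automaton. There $a=\min(1,\lambda)$, so $1/a\le1+(L+1)\ln k$ and all the bounds are polynomial. Smaller orders follow by monotonicity. ■

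### 5.2 Above the Critical Order

**Lemma 12** *Fix $k$, $L$ and $\alpha>\alpha^*$. There is a PDFA $U$ with at most $N^{a/\lambda+o(1)}$ states that satisfies Equation 1 with $M=N^{a-\lambda+o(1)}$.*

**Proof** Let $r=\lceil\ln n\rceil$. Consider the sources with at most $n$ states, all reachable, in which every letter distribution is proportional to a vector in $\{1,\dots,r\}^k$. Let $\mathcal F$ contain one from each isomorphism class. There are at most $j^{kj}/(j-1)!$ transition graphs with $j$ reachable states, because renaming the non-initial states always gives different tables. Hence
$$|\mathcal F|\le N_1:=n^2e^nr^{kn}N=N^{1+o(1)} .$$

Given a target and a state $q$, keep the part reachable from $q$ and complete it with self-loops. Replace each weight $\tilde\gamma$ by $\max(1,\lceil r\tilde\gamma\rceil)$. These integers sum to at most $r+k$ at each state. Normalising them gives some $F'\in\mathcal F$ with $\tilde\gamma(q,x)\le e^{k|x|/r}F'(x)$ for all $x$. The mixture
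$$B(x)=\frac12k^{-|x|}+\frac1{2|\mathcal F|}\sum_{F'\in\mathcal F}F'(x)$$
therefore satisfies $\tilde\gamma(q,x)\le2e^{k|x|/r}\min(k^{|x|},N_1)B(x)$.

Define $\lambda_1$ by $k^{-\lambda_1}=\rho e^{(k+1)/r}$. Then $\lambda_1\to\lambda$, so $0<\lambda_1<a$ for large $n$. Let $T$ be the least integer with $k^{-\lambda_1T}N_1^a\le1/4$. Let $F$ emit independent blocks of length $T$ distributed as $B$. It only needs to store the current partial block, which takes at most $k^T=N^{a/\lambda+o(1)}$ states.

Take $\xi=1/(r+1)$ and put $f(t)=2k^{-\lambda_1t}\min(k^t,N_1)^a$. Apply the bound on $\tilde\gamma/B$ block by block. For $0\le t<T$, the term of index $jT+t$ in Lemma 10 is then at most $f(T)^jf(t)$. Now $f(T)\le1/2$, and $f(t)\le2N_1^{a-\lambda_1}$ for every $t$. So we may take
$$M=4(L+1)(r+1)\,T\,N_1^{a-\lambda_1}=N^{a-\lambda+o(1)}.\qquad■$$

Together with Lemma 9, this proves the upper bounds in Theorem 4(ii).

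## 6. Proof that the Sample is Large

### 6.1 Hiding an Automaton

For a hypothesis $H$, write $H_1(x)=H(1x)$. This function has total mass at most 1.

**Lemma 13** *Let $\mu\le\rho/(4n)$. Suppose that a learner with sample size $m$ achieves $D_\alpha\le1$ with probability at least $1/2$ on every target in $\mathcal C(n,L,\mu)$. Then there is a distribution over its outputs $H$ such that every $A\in\mathcal C(n-1,L,\mu)$ satisfies*
$$\Pr\big[\Delta(P^A,H_1)\le8em/\rho\big]\ge\frac1{4n}.$$
*If the learner only guarantees $D_\alpha<\infty$, the same holds for the event $\Delta(P^A,H_1)<\infty$.*

**Proof** Let $p=\rho/(8m)$. For $j\in\{0,\dots,n-1\}$, form $A^j$ by adding a new initial state to $A$. This state loops on the letter 0 with probability $j\rho/(2n)$, enters $A$ on the letter 1 with probability $p$, and otherwise stops. It continues with probability at most $\rho$, and $\rho(1+L)=L$, so its expected length is at most $L$.

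The $n$ possible stopping probabilities are $\rho/(2n)$ apart. The stopping probability of a state of $A$ is at distance less than $\rho/(4n)$ from at most one of them. Hence $A^j\in\mathcal C(n,L,\mu)$ for some $j=j(A)$, the new state being distinguished by the empty string.

A string enters $A$ with probability at most $2p$, so some sample string does so with probability at most $1/4$. Conditionally on none doing so, the law of the sample depends only on $j$. When $j=j(A)$, the learner succeeds under this conditional law with probability at least $1/2-1/4$.

Now choose $j$ uniformly and run the learner on a sample from the conditional law. This procedure does not depend on $A$, and its output is successful for $A^{j(A)}$ with probability at least $1/(4n)$. Finally, $P^{A^j}(1x)=pP^A(x)$ gives $p\,\Delta(P^A,H_1)\le\Delta(P^{A^j},H)$. ■

Let $U=\mathbb E[H_1]$. For each $A$ we have $U\ge\mathbb E[H_1\mid E_A]/(4n)$, where $E_A$ is the event in the lemma. By convexity,
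$$\Delta(P^A,U)\le(4n)^a\cdot8em/\rho\le32enm/\rho .$$
Normalising $U$ can only decrease $\Delta$. This proves the lower bound in Theorem 5. ■

### 6.2 Bounding the Radius

From now on $n\ge4$ and $\mu\le\rho/n^2$. Any source $F$ with at most $n-1$ states gives a target $A\in\mathcal C(n-1,L,\mu)$, as follows. Number the states from 1. State $i$ continues as in $F$ with probability $\rho(1-i/n^2)$, and otherwise stops. The expected lengths are at most $L$, the empty string distinguishes the states, and
$$P^A(x)\ge(1-\rho)\,\rho_0^{|x|}F(x),\qquad\text{where }\rho_0=\rho(1-1/n).\tag{3}$$

Suppose that every string in a finite set $X$ has probability at least $p$ under some such target. Any distribution gives one of these strings probability at most $1/|X|$. Hence
$$M(n-1,L,\mu)\ge p\,|X|^a.\tag{4}$$

Deterministic cycles produce every string of length $n-1$, as in the examples of Clark and Thollard (2004) and Ziv and Merhav (2007). With Theorem 5 this already gives
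$$m\ge\frac{\rho\,k^{(a-\lambda)(n-1)}}{32e^2n(L+1)},\tag{5}$$
even when $k$, $L$ and $\alpha$ vary with $n$. To obtain the right exponent we store the string in the *destinations* of the transitions. Their capacity of about $(k-1)n\log_2n$ bits is familiar from the VC-dimension of automata (Ishigami and Tani, 1997).

**Lemma 14** *For fixed $k$, $L$ and $\alpha$, we have $M(n-1,L,\mu)\ge N^{a-\lambda-o(1)}$.*

**Proof** Let $n'$ be the largest integer below $n$ with $n'\equiv1\pmod k$, and let $d=\lceil\log_kn'\rceil$. The states are $0,\dots,n'-1$. State $i$ has a *preferred* letter $\lfloor ki/n'\rfloor$, which has probability $d/(d+1)$ and leads to $ki\bmod n'$. The other letters share the remaining probability equally, and their destinations are left open.

Following $d$ preferred transitions from $i$ spells the first $d$ base-$k$ digits of $i/n'$ and ends at $k^di\bmod n'$. The digits determine $i$, because $k^d\ge n'$. So does the end state, because $k$ and $n'$ are coprime.

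A *phrase* consists of these $d$ letters followed by one non-preferred letter. There are $h=(k-1)n'$ distinct phrases, and they end with distinct open transitions. From its starting state, each phrase has probability at least $1/(ek(d+1))$.

Take any ordering of the phrases. Start the source where the first phrase starts, and send the last transition of each phrase to the starting state of the next, cyclically. This source emits the concatenation with probability at least $(ek(d+1))^{-h}=N^{-o(1)}$.

The concatenations form a set of $h!=N^{1-o(1)}$ strings, each of length $h(d+1)=(1+o(1))\log_kN$. By Equation 3, we may take $p=N^{-\lambda-o(1)}$ in Equation 4. ■

With Theorem 5, this completes the proof of Theorem 4(ii). ■

## 7. Proof that the Hypothesis is Large

A hypothesis that remembers half of a long cycle can predict half of its letters. To prove Theorem 4(iii) we need targets for which partial knowledge is of no use. Our source walks through a secret table and emits short hashes of the entries it reads. The use of hashing against bounded memory is in the spirit of Nisan and Zuckerman (1996), and the final count is an encoding argument like that of Gennaro and Trevisan (2000).

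### 7.1 The Family

Fix $\varphi\in(0,1/2)$ and put $\kappa=(1-\lambda/a)/4>0$. Throughout, $n$ is large in terms of $k,L,\alpha$ and $\varphi$. Let
$$b=\lceil\log_k\ln n\rceil,\qquad r=k^b,\qquad d=\lceil\sqrt{\ln n}\,\rceil .$$

The source walks on a set of *vertices* $\mathbb Z_\nu$, starting at 0. All members of the family share maps $f_i:\mathbb Z_\nu\to\mathbb Z_\nu$ for $i\in\Sigma^b$, and a labelling $g:\mathbb Z_\nu\times\Sigma^b\to\Sigma^d$. A member is specified by a *table* $\pi$, which consists of permutations $\pi_j$ of $\mathbb Z_\nu$ for $j\in\Sigma^{2b}$.

At a vertex $v$ the source performs one of two *actions*, each with probability $1/2$.

- A *move* chooses $i\in\Sigma^b$ uniformly, emits $0\,i$, and goes to $f_i(v)$.
- A *probe* chooses $j\in\Sigma^{2b}$ and $s\in\Sigma^b$ uniformly, emits $1\,j\,s\,g(u,s)$ where $u=\pi_j(v)$, and goes to $u$.

To implement this, give each vertex a home state, the inner nodes of three complete $k$-ary trees for emitting $i$, $j$ and $s$, and $r$ chains of $d$ states for its labels. The last letter of $j$ leads from the second tree of $v$ to the third tree of $\pi_j(v)$. The number of states per vertex is
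$$1+\frac{r^2+2r-3}{k-1}+rd=(1+o(1))\frac{r^2}{k-1}.$$

Choose $\nu$ as large as possible with at most $n-1$ states in all. Then $\nu r^2\sim(k-1)n$ and $\ln\nu\sim\ln n$. Consequently $\nu^{\nu r^2}=N^{1+o(1)}$, and there are $(\nu!)^{r^2}=N^{1-o(1)}$ tables. Let $A_\pi\in\mathcal C(n-1,L,\mu)$ be the target obtained from this source as in Section 6.2.

For a set $B$ of vertices, let $\mathrm{Far}(B)$ be the set of vertices from which no single move enters $B$. Appendix A shows that the shared maps can be chosen with three properties.

- **(P1)** Any vertex can be reached from any vertex in $\lceil\log_2\nu\rceil$ moves.
- **(P2)** If $|B|\ge\varphi\nu/2$, then $|\mathrm{Far}(B)|<\varphi^2\nu/4$.
- **(P3)** For any sets $Y_s\subseteq\Sigma^d$ of size at most $k^{(1-\kappa)d}$, fewer than $k^d$ vertices $u$ satisfy $g(u,s)\in Y_s$ for all $s\in\Sigma^b$.

The last property says that $g$ is a list-recoverable code (Guruswami and Indyk, 2001).

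### 7.2 Tables Served by One Hypothesis

A PDFA $H$ *serves* $\pi$ if $\Delta(P^{A_\pi},H_1)<\infty$.

**Lemma 15** *A PDFA with $S$ states serves at most $S\,N^{2\varphi+o(1)}$ tables.*

**Proof** For a state $z$ of $H$ and $j\in\Sigma^{2b}$, define the list
$$\Lambda(z,j)=\big\{u:\ \gamma_H\big(z,\,1\,j\,s\,g(u,s)\big)\ge k^{-(1-\kappa)d}\ \text{ for all }s\in\Sigma^b\big\}.$$
For each $s$, at most $k^{(1-\kappa)d}$ labels meet this threshold. So $|\Lambda(z,j)|<k^d$ by (P3). The lists do not depend on the table. We show that they contain most entries of any table $\pi$ that $H$ serves.

*Choosing a starting point.* Call a string *legal* if it is emitted by a sequence of complete actions under $\pi$. Let $z_1$ be the state of $H$ after the letter 1. We have $P^{A_\pi}(x)\le\Delta(P^{A_\pi},H_1)H_1(x)^a$ and $H_1(x)\le\gamma_H(z_1,x)$. By Equation 3, there is therefore a finite $C$ such that every legal $x$ satisfies
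$$-\log_k\gamma_H(z_1,x)\le C+\frac1a\Big(|x|\log_k\frac1{\rho_0}-\log_kF(x)\Big),$$
where $F$ is the source with table $\pi$. Call the left side the *loss* of $x$.

A move adds $O(b)=o(d)$ to the right side, and a probe adds $(\lambda/a+o(1))d$. Give each move a budget of $\kappa d$ and each probe a budget of $(1-3\kappa)d$. Since $\lambda/a=1-4\kappa$, these budgets exceed the amounts just computed. Hence the *excess* of a legal string, meaning its loss minus its total budget, is bounded above.

Choose a legal string whose excess is within $\kappa d$ of the supremum. Suppose it leads $H$ to the state $z_0$ and the source to the vertex $v_0$. Excess is additive, so
$$\text{every legal continuation from }(z_0,v_0)\text{ has excess at most }\kappa d.\tag{6}$$

*Most vertices are easy.* Let $h=\lceil\log_2\nu\rceil+1$. An *access string* for $v$ is a legal continuation from $v_0$ of at most $3h$ actions that ends at $v$. Call $v$ *easy* if it has an access string $y$ such that
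$$\pi_j(v)\in\Lambda(\tau_H(z_0,y),j)$$
for at least $(1-\varphi)r^2$ indices $j$. Otherwise call $v$ *hard*. We claim that fewer than $\varphi\nu$ vertices are hard.

Suppose not, and let $B$ initially be the set of hard vertices. As long as possible, delete from $B$ a vertex $v$ that has $\pi_j(v)\in\mathrm{Far}(B)$ for at least $\varphi r^2$ indices $j$. The set $\mathrm{Far}(B)$ only grows during this process.

Suppose that the number of deletions reached $t=\lfloor\varphi\nu/2\rfloor$. At that moment $|B|\ge\varphi\nu/2$, and at least $t\varphi r^2$ table entries lie in $\mathrm{Far}(B)$. The $\pi_j$ are permutations, so exactly $r^2|\mathrm{Far}(B)|$ entries lie there. By (P2) this gives $t<\varphi\nu/4$, which is false for large $n$. The process therefore stops at a non-empty set $B$ of hard vertices, each with fewer than $\varphi r^2$ entries in $\mathrm{Far}(B)$.

By (P1), we can go from $v_0$ into $B$ in $h-1$ moves. Losses are non-negative, so these moves have excess at least $-(h-1)\kappa d$.

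Now suppose that an access string has brought the source to $v\in B$ and the hypothesis to $z$. Since $v$ is hard, more than $\varphi r^2$ indices have $\pi_j(v)\notin\Lambda(z,j)$. One of them also has $\pi_j(v)\notin\mathrm{Far}(B)$. For this $j$, some choice of $s$ gives a probe with loss above $(1-\kappa)d$, and some move then returns to $B$. The two actions together have excess greater than
$$(1-\kappa)d-(1-3\kappa)d-\kappa d=\kappa d .$$
Doing this $h$ times uses fewer than $3h$ actions in all, and gives total excess greater than $\kappa d$. This contradicts (6) and proves the claim.

*Counting.* Given $H$, the table can be recovered from the following data:

- the state $z_0$ and the set of hard vertices;
- all the entries of the hard vertices;
- for each easy vertex, a suitable access string, the set of indices whose entries lie in their lists, the positions of those entries in the lists, and the remaining entries.

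An access string has length $O(hd)=O(\ln^{3/2}n)$. The number of tables served is thus at most
$$S\cdot\nu^{\varphi\nu r^2}\cdot\Big(e^{O(\ln^{3/2}n)}\,2^{r^2+1}\,k^{dr^2}\,\nu^{\varphi r^2}\Big)^{\nu}=S\,N^{2\varphi+o(1)},$$
because $r\ge\ln n$ and $d=o(\ln n)$. ■

Consider a learner as in Theorem 4(iii). By Lemma 13 and averaging over tables, one of its outputs serves at least a fraction $1/(4n)$ of the $N^{1-o(1)}$ tables. Lemma 15 gives $S\ge N^{1-2\varphi-o(1)}$. Since $\varphi$ was arbitrary, Theorem 4(iii) follows. ■

## 8. Conclusion

The assumptions of Clark and Thollard support polynomial learning exactly up to the Rényi order $\alpha^*$. Their bound on the expected length from every state, introduced to control the KLD, also determines which stronger error functions are attainable.

For fixed $k$ and $L$, the two resources behave differently at the threshold. Measured as a power of $N$, the sample size rises continuously from exponent 0. The exponent of the number of hypothesis states jumps from 0 to 1. The height of this jump is exact, since the upper exponent $a/\lambda$ tends to 1 as $\alpha$ decreases to $\alpha^*$.

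Two questions remain. Further above the threshold, we only know that the exponent of the hypothesis size lies between 1 and $a/\lambda$. When $L$ grows with $n$, Theorem 4(i), Theorem 5 and Equation 5 still apply, but we have not evaluated the radius sharply.

## Appendix A.

We show that maps with properties (P1) to (P3) exist for large $n$.

Let two of the maps $f_i$ be $u\mapsto2u$ and $u\mapsto2u+1$ modulo $\nu$. In $t$ moves they take $u$ to any of $2^tu,\dots,2^tu+2^t-1$. This gives (P1).

Choose all values of the other $r-2$ maps independently and uniformly. Fix sets $B,B'$ with $|B|\ge\varphi\nu/2$ and $|B'|\ge\varphi^2\nu/4$. The probability that no move leads from $B'$ into $B$ is at most $\exp(-\varphi^3(r-2)\nu/8)$. There are at most $4^\nu$ pairs of sets and $r\to\infty$, so (P2) holds with probability tending to 1.

Choose all labels $g(u,s)$ independently and uniformly. There are at most $2^{rk^d}$ families $(Y_s)$, and at most $n^{k^d}\le e^{rk^d}$ sets of $k^d$ vertices. For a fixed family and set, all the relevant labels fall in their sets $Y_s$ with probability at most $k^{-\kappa d\,rk^d}$. Hence (P3) fails with probability at most $(2e\,k^{-\kappa d})^{rk^d}$, which tends to 0. ■
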